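\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{A Short Proof of a Lower Bound of 21 for $3\times3$ Matrix Multiplication over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bound of 21 over Every Field}
\institute{}
\maketitle

\begin{abstract}
Strassen's recursive algorithm multiplies $2\times2$ matrices with 7 multiplications, and a recursive $3\times3$ algorithm would have to use at most 21 to beat it. Rudich and Rousseau showed that 22 are necessary when the constants are integers, in a Lean proof of about a million lines.

We set out to replace that proof by a short one, and we fall one multiplication short. We prove a lower bound of 21, using a few pages of linear algebra and no computation. The bound holds for recursive algorithms with integer constants and for bilinear algorithms over every field. We reach 22 only under two extra hypotheses on the algorithm read modulo 2: an explicit matrix built from it has full rank, and at most two independent outputs are computed from a single combination of rows of the first matrix.
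\end{abstract}

\section{Introduction}

The textbook method for multiplying $n\times n$ matrices takes $n^3$ multiplications. Strassen's algorithm for $2\times2$ matrices takes 7, and because it remains correct when the entries are blocks, it lowers the exponent to $\log_2 7\approx2.807$~\cite{strassen69}. A $3\times3$ algorithm that works on blocks and takes $r$ multiplications gives the exponent $\log_3 r$, which is smaller than Strassen's only for $r\le21$. Laderman's algorithm has $r=23$~\cite{laderman}.

Lower bounds are usually stated in terms of \emph{rank}, the least number of products in a bilinear algorithm. Bl\"aser showed in 2003 that the rank of $3\times3$ matrix multiplication is at least 19 over every field~\cite{blaser}. Over the two-element field $\Ftwo$, the bound rose four times in 2026. Wang obtained 20 by bounding a table of 496 restricted problems~\cite{wang20}. He and S.~Yang et al.\ then obtained 21~\cite{wang21,syang}, Rudich and Rousseau obtained 22~\cite{rr}, and Tomar obtained 23~\cite{tomar,trr}. These bounds carry over to integer constants, and all of them depend on computer search. Perminov also reports a bound of 21 in characteristic zero~\cite[Sect.~6.2]{perminov}. We have not seen the work he cites for it, so we cannot compare proofs and we claim no priority in that case.

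Our goal was a proof of Rudich and Rousseau's theorem that can be checked by hand. \textbf{We do not prove their theorem at full strength.} Our unconditional bound is 21, which does not by itself exclude an improvement on Strassen's exponent.

Our contributions are these:
(1) we prove, without a computer, that the rank is at least 21 over every field, where the best bound we know of that covers every field is 19;
(2) we deduce the bound 21 for algorithms with integer constants that work on blocks;
and (3) we prove the bound 22 over $\Ftwo$, and hence for integer constants, for the decompositions that are regular and have at most two independent direct outputs, as defined in Section~\ref{sec:claims}.
The starting point is a method that Shitov and J.~Yang developed for matrix products with inner dimension two~\cite{shitov,jyang}.

\section{Background}

\subsection{Decompositions}\label{sec:dec}

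Let $F$ be a field. We multiply vectors of $F^r$ entry by entry, and write $\ip{f}{g}=\sum_\ell f_\ell g_\ell$. Thus $\ip{fh}{g}=\ip{f}{hg}$. The same form on $F^3$ is written with a dot.

A \emph{decomposition} with $r$ products consists of three linear maps $U,V,W\colon F^{3\times3}\to F^r$ such that
\begin{equation}\label{eq:dec}
\ip{U(A)V(B)}{W(C)}=\tr(ABC)\qquad\text{for all }A,B,C.
\end{equation}
The entries of $U(A)V(B)$ are the products, and $W(C)$ lists the weights that combine them into the output $\tr(ABC)$. Each entry of $AB$ is such an output. The rank over $F$ is the least possible $r$.

Equation~\eqref{eq:dec} forces $U$, $V$ and $W$ to be injective, and it remains true over any extension of $F$. It has two symmetries that we need. A \emph{change of basis} by invertible matrices $P$ and $Q$ replaces the maps by $U(PAQ)$, $V(Q^{-1}B)$ and $W(CP^{-1})$. \emph{Transposition} replaces them by $U(A^\top)$, $W(B^\top)$ and $V(C^\top)$.

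\subsection{Two Facts from Linear Algebra}

\noindent\textbf{Sylvester's inequality.} Take a nondegenerate pairing between two spaces of dimension $d$. If its restriction to subspaces $P$ and $P'$ has rank $\rho$, then $\dim P+\dim P'\le d+\rho$.

\smallskip
\noindent\textbf{Singular pencils.} Let $F$ be algebraically closed, and let $L_1,L_2\colon E\to E'$ be linear maps with $E\ne0$ and $\dim E'\le\dim E$. Then $\lambda_1L_1+\lambda_2L_2$ has a nonzero kernel for some $(\lambda_1,\lambda_2)\neq(0,0)$. When the dimensions are equal, take a root of the determinant.

\section{What Is Claimed and How to Check It}\label{sec:claims}

\begin{theorem}\label{thm:rank}
Over every field, every decomposition has at least 21 products.
\end{theorem}

A \emph{program}, as in~\cite{rr}, is a list of steps. A step reads an entry of $A$ or $B$, adds, subtracts or multiplies two earlier values, scales an earlier value by an integer, or writes a value to an entry of the output. Only the multiplication steps are counted. The program \emph{works on blocks} if it returns $AB$ whenever the entries of $A$ and $B$ are real $m\times m$ matrices, for every $m$.

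\begin{theorem}\label{thm:program}
Every program that works on blocks has at least 21 multiplication steps.
\end{theorem}

Rudich and Rousseau's theorem is this statement with 22 in place of 21. To describe the part of it that we recover, consider a decomposition over $\Ftwo$.

Let $u,u',v$ be column vectors whose nine entries are independent indeterminates. We call the decomposition \emph{regular} if the equation
\[
U(uv^\top)\,V(B)=U(u'v^\top)\,V(B')
\]
has only the solution $B=B'=0$ over $\Ftwo(u,u',v)$. This says that an $r\times18$ matrix has rank 18.

We call $C\in\Ftwo^{3\times3}$ a \emph{direct output} if there is a vector $p\in\Ftwo^3$ such that $U(A)_\ell$ depends only on $p^\top A$ whenever $W(C)_\ell\ne0$. In the textbook algorithm, for example, every entry of $AB$ is a direct output.

\begin{theorem}\label{thm:22}
If a decomposition over $\Ftwo$ is regular and its direct outputs span a space of dimension at most 2, then it has at least 22 products.
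\end{theorem}

The argument has four steps. Section~\ref{sec:programs} turns a program into a decomposition and puts the decomposition in a normal form. Section~\ref{sec:count} proves that $6r\ge123-\delta-\delta'$, where $\delta$ and $\delta'$ are the dimensions of two kernels. Section~\ref{sec:defect} shows that $\delta,\delta'\le1$ when $r\le20$, which gives Theorems~\ref{thm:rank} and~\ref{thm:program}. Section~\ref{sec:square} proves Theorem~\ref{thm:22}. No step relies on an earlier lower bound.

\section{Programs and Decompositions}\label{sec:programs}

\subsection{Programs}

\begin{lemma}\label{lem:program}
A program that works on blocks and has $r$ multiplication steps yields a decomposition with $r$ products and integer coefficients.
\end{lemma}

\begin{proof}
Treat the 18 entries of $A$ and $B$ as noncommuting letters. Take the real algebra with identity that they generate, with all words of length at least 3 set to zero. It has finite dimension, so left multiplication embeds it in an algebra of real matrices. The program is therefore correct in it.

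Every value of the program has integer coefficients and no constant term. For multiplication step $\ell$, let $U(A)_\ell$ be the part of the left factor that consists of single letters of $A$, and let $V(B)_\ell$ be the part of the right factor that consists of single letters of $B$. Now keep, in every value, only the words made of a letter of $A$ followed by a letter of $B$. Multiplication step $\ell$ leaves $U(A)_\ell V(B)_\ell$, an input leaves 0, and all other steps are linear. So each entry of $AB$ is an integer combination of the $r$ products $U(A)_\ell V(B)_\ell$. The coefficients define $W$. \qed
\end{proof}

Such a decomposition can be read over any field. Hence Theorem~\ref{thm:rank} implies Theorem~\ref{thm:program}, and Theorem~\ref{thm:22} gives the bound 22 for each program whose decomposition meets its hypotheses modulo 2.

\subsection{Decompositions in Normal Form}

For Theorem~\ref{thm:rank} we may assume that $F$ is algebraically closed. We also discard every product whose coordinate of $U$ is identically zero.

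Number rows and columns $0,1,2$, and let $E_{ij}$ be the matrix units. Put
\[
a_{ij}=U(E_{ij}),\qquad x_i=a_{i0},\qquad y_j=a_{0j}.
\]
For $u\in F^3$, put $x(u)=\sum_i u_ix_i$ and $y(u)=\sum_j u_jy_j$. Let $\cB$ and $\cC$ be the images of $V$ and $W$, both of dimension 9. For $b=V(B)$ we write $b_0,b_1,b_2\in F^3$ for the \emph{rows} of $B$. For $c=W(C)$ we write $c_0,c_1,c_2\in F^3$ for the \emph{columns} of $C$. Equation~\eqref{eq:dec} then reads
\begin{equation}\label{eq:basic}
\ip{a_{ij}\,b}{c}=b_j\cdot c_i\qquad(b\in\cB,\ c\in\cC).
\end{equation}

\begin{lemma}\label{lem:normal}
We may assume that $a_{00}$ is the all-ones vector, and that $x(u)b\ne0$ and $y(u)c\ne0$ for all nonzero $u\in F^3$, $b\in\cB$ and $c\in\cC$.
\end{lemma}

\begin{proof}
Let $S$ be the support of some nonzero $V(B)$. For $v\in F^3$, consider the linear map that sends $u$ to the restriction of $U(uv^\top)$ to $S$. If $u$ is in its kernel, then $U(uv^\top)V(B)=0$, so $uv^\top B=0$ by~\eqref{eq:dec}. The map is therefore injective when $v^\top B\ne0$, which is a nonempty Zariski-open condition on $v$. Only finitely many sets $S$ occur, so one such condition for each of them suffices.

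In the same way, for $u$ in a nonempty open set, the map $v\mapsto U(uv^\top)$ stays injective on restriction to the support of any nonzero $W(C)$. Finally, each condition $U(uv^\top)_\ell\ne0$ is nonempty and open, because matrices of rank one span $F^{3\times3}$.

Choose $(u,v)$ that meets all these conditions. Change basis with a matrix $P$ whose column 0 is $u$ and a matrix $Q$ whose row 0 is $v^\top$. Then divide $U$ by the resulting $a_{00}$ and multiply $V$ by it, entry by entry. \qed
\end{proof}

\section{The Lower Bounds}

\subsection{The Count}\label{sec:count}

Let $\cB'=\{b\in\cB:b_0=0\}$ and $\cC'=\{c\in\cC:c_0=0\}$, both of dimension 6. Define
\begin{align*}
G&=\{b\in\cB':x_1b,\,x_2b\in\cB'\}, &
\delta&=\dim\{(b^1,b^2)\in G^2:y_2b^1-y_1b^2\in\cB'\},\\
G'&=\{c\in\cC':y_1c,\,y_2c\in\cC'\}, &
\delta'&=\dim\{(c^1,c^2)\in G'^2:x_2c^1-x_1c^2\in\cC'\}.
\end{align*}
Here and in Section~\ref{sec:defect}, superscripts on vectors are indices and powers of spaces are Cartesian. Put $g=\dim G$ and $g'=\dim G'$. Transposition preserves the normal form and exchanges $\delta$ with $\delta'$.

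\begin{lemma}\label{lem:count}
Every decomposition in normal form satisfies $6r\ge123-\delta-\delta'$.
\end{lemma}

\begin{proof}
\textbf{(1) A pair of dual spaces.} Since $a_{00}$ is the all-ones vector, \eqref{eq:basic} gives $\ip{b}{c}=b_0\cdot c_0$. Thus $\cB\cap\cC^\perp=\cB'$ and $\cC\cap\cB^\perp=\cC'$. It follows that the form on $F^r$ induces a nondegenerate pairing between
\[
N=\cC^\perp/\cB'\qquad\text{and}\qquad N'=\cB^\perp/\cC'.
\]
Both spaces have dimension $n=r-15$.

\smallskip\noindent
\textbf{(2) Commutation rules.} For $w\in F^3$, let $b[w]\in\cB$ have rows $w,0,0$, and let $c[w]\in\cC$ have columns $w,0,0$. For the rest of this proof, $i,j,k,l$ range over $\{1,2\}$. For $b\in\cB'$ and $c\in\cC'$, put
\[
X_ib=x_ib,\qquad Y_jb=y_jb-b[b_j],\qquad X'_ic=x_ic-c[c_i],\qquad Y'_jc=y_jc.
\]
By~\eqref{eq:basic}, the first two vectors lie in $\cC^\perp$ and the last two lie in $\cB^\perp$. We regard $X_i,Y_j$ as maps $\cB'\to N$, and $X'_i,Y'_j$ as maps $\cC'\to N'$. These orthogonality relations and~\eqref{eq:basic} give
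\begin{align*}
\ip{X_ib}{X'_kc}&=\ip{x_ix_kb}{c}, & \ip{X_ib}{Y'_jc}&=\ip{x_iy_jb}{c},\\
\ip{Y_jb}{Y'_lc}&=\ip{y_jy_lb}{c}, & \ip{Y_jb}{X'_ic}&=\ip{x_iy_jb}{c}-b_j\cdot c_i.
\end{align*}
The two expressions on the left are symmetric in their indices, and the two on the right give
\begin{equation}\label{eq:comm}
\ip{X_ib}{Y'_jc}-\ip{Y_jb}{X'_ic}=b_j\cdot c_i.
\end{equation}

\smallskip\noindent
\textbf{(3) Four maps.} Pair $2\times2$ arrays $m$ over $N$ with $2\times2$ arrays $m'$ over $N'$ by
\[
[m,m']=\sum_{i,j,k,l}\varepsilon_{ik}\,\varepsilon_{jl}\,\ip{m_{ij}}{m'_{kl}},
\]
where $\varepsilon_{12}=1$, $\varepsilon_{21}=-1$ and $\varepsilon_{11}=\varepsilon_{22}=0$. This is a nondegenerate pairing of spaces of dimension $4n$. For $\bb=(b^1,b^2)\in\cB'^2$ and $\cc=(c^1,c^2)\in\cC'^2$, define the arrays
\[
(\Phi\bb)_{ij}=X_ib^j,\quad(\Psi\bb)_{ij}=Y_jb^i,\quad
(\Phi'\cc)_{kl}=Y'_lc^k,\quad(\Psi'\cc)_{kl}=X'_kc^l.
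\]
The kernels of $\Phi$ and $\Phi'$ are $G^2$ and $G'^2$, so their images have dimensions $12-2g$ and $12-2g'$. The two symmetries in (2) give
\begin{equation}\label{eq:zero}
[\Phi\bb,\Psi'\cc]=0\qquad\text{and}\qquad[\Psi\bb,\Phi'\cc]=0.
\end{equation}
Applying~\eqref{eq:comm} to each term of the other two pairings gives
\begin{align}
[\Phi\bb,\Phi'\cc]&=\ip{Y_2b^1-Y_1b^2}{X'_1c^2-X'_2c^1}+(b^1_2-b^2_1)\cdot(c^2_1-c^1_2),\label{eq:phi}\\
[\Psi\bb,\Psi'\cc]&=\ip{X_2b^1-X_1b^2}{Y'_1c^2-Y'_2c^1}\notag\\
&\qquad-\bigl(b^1_1\cdot c^2_2-b^1_2\cdot c^1_2-b^2_1\cdot c^2_1+b^2_2\cdot c^1_1\bigr).\label{eq:psi}
\end{align}
Let $\rho$ and $s$ be the ranks of the bilinear forms~\eqref{eq:phi} and~\eqref{eq:psi}.

\smallskip\noindent
\textbf{(4) The rank $s$ is large.} The first term of~\eqref{eq:psi} has rank at most $n$. The second pairs the four rows $b^i_j$ one-to-one with the four columns $c^l_k$, so it has rank 12. Hence
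\[
s\ge12-n.
\]

\smallskip\noindent
\textbf{(5) The rank $\rho$ is small.} The right side of~\eqref{eq:phi} pairs
\begin{align*}
\Theta\bb&=(Y_2b^1-Y_1b^2,\ b^1_2-b^2_1)\in N\oplus F^3\qquad\text{with}\\
\Theta'\cc&=(X'_1c^2-X'_2c^1,\ c^2_1-c^1_2)\in N'\oplus F^3.
\end{align*}
If $\Theta\bb=0$, then $y_2b^1-y_1b^2\in\cB'$. So $\dim\Theta(G^2)\ge2g-\delta$, and likewise $\dim\Theta'(G'^2)\ge2g'-\delta'$.

The left side of~\eqref{eq:phi} vanishes when $\cc\in G'^2$. The image of $\Theta$ is therefore orthogonal to $\Theta'(G'^2)$, and has dimension at most $n+3-(2g'-\delta')$. The left side also vanishes when $\bb\in G^2$, so the subspace $\Theta(G^2)$ of this image is orthogonal to the whole image of $\Theta'$. Hence
\[
\rho\le n+3-(2g'-\delta')-(2g-\delta).
\]

\smallskip\noindent
\textbf{(6) Sylvester's inequality.} Let $P$ and $P'$ be the images of $\Phi$ and $\Phi'$. In the images of $\Psi$ and $\Psi'$, choose subspaces $Q$ and $Q'$ of dimension $s$ whose pairing is nondegenerate. By~\eqref{eq:zero}, the sums $P+Q$ and $P'+Q'$ are direct, and the pairing between them has rank $\rho+s$. Sylvester's inequality gives
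\[
(12-2g+s)+(12-2g'+s)\le4n+\rho+s.
\]
With (4) and (5), this becomes $36-n\le5n+3+\delta+\delta'$. Substituting $n=r-15$ proves the lemma. \qed
\end{proof}

\subsection{The Two Kernels}\label{sec:defect}

For $b\in G$, the product $x(u)b$ lies in $\cB$ again. Equation~\eqref{eq:basic} then evaluates sums with four factors instead of three. Splitting the four factors into pairs in two different ways shows that a large $G$ needs many products.

\begin{lemma}\label{lem:defect}
If a decomposition in normal form has $r\le20$, then $\delta\le1$ and $\delta'\le1$.
\end{lemma}

\begin{proof}
By transposition it suffices to treat $\delta$. For $b\in G$ and $u\in F^3$ we have $x(u)b\in\cB'$, since $x_0$ is the all-ones vector. Define $3\times3$ matrices $M_1(b)$ and $M_2(b)$, linear in $b$, by letting $M_j(b)u$ be row $j$ of $x(u)b$. By~\eqref{eq:basic},
\begin{equation}\label{eq:four}
\ip{a_{ij}\,x(u)\,b}{c}=(M_j(b)u)\cdot c_i\qquad(i=0,1,2,\ \ j=1,2,\ \ c\in\cC).
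\end{equation}
By Lemma~\ref{lem:normal},
\begin{equation}\label{eq:nozero}
\ker M_1(b)\cap\ker M_2(b)=0\qquad\text{for every nonzero }b\in G.
\end{equation}
Let $\Omega$ be the span of all the matrices $M_j(b)$, and let $\omega=\dim\Omega$. We prove four facts.

\smallskip\noindent
\textbf{(1) $\delta\le2g-\omega$.} Suppose $b^1,b^2\in G$ and $y_2b^1-y_1b^2\in\cB'$. Multiply this vector by $x(u)$ and pair it with $c\in\cC$. The result is 0 by~\eqref{eq:basic}, and it is $(M_2(b^1)u-M_1(b^2)u)\cdot c_0$ by~\eqref{eq:four}. So $(b^1,b^2)$ lies in the kernel of the map $(b^1,b^2)\mapsto M_2(b^1)-M_1(b^2)$, which sends $G^2$ onto $\Omega$.

\smallskip\noindent
\textbf{(2) If $g\ge3$, then $\omega\le3$.} Each $f\in F^r$ determines three matrices $L_0,L_1,L_2$ by
\[
\ip{f}{x(u)c}=\sum_{i=0}^2(L_iu)\cdot c_i\qquad(u\in F^3,\ c\in\cC).
\]
They vanish when $f\in\cB'$, so the triples that arise form a space of dimension at most $r-6\le14$. By~\eqref{eq:four} with $f=a_{ij}b$, this space contains $\Omega^3$. Hence $\omega\le4$.

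Suppose $\omega=4$. The choice $f=b[w]$ gives the triple $(we_0^\top,we_1^\top,we_2^\top)$, where the $e_i$ are the unit vectors. These triples form a space of dimension 3, which meets $\Omega^3$ nontrivially because $12+3>14$. So for some $w\ne0$, the matrices with image in $Fw$ all lie in $\Omega$, where they form a hyperplane. Since $g\ge3$, some nonzero $b\in G$ has both $M_1(b)$ and $M_2(b)$ in that hyperplane. Two $3\times3$ matrices of rank at most one have a common nonzero kernel vector, which contradicts~\eqref{eq:nozero}.

\smallskip\noindent
\textbf{(3) There are $u^1,u^2\in F^3$, not both zero, with $M_1(b)u^1+M_2(b)u^2=0$ for all $b\in G$.} Take the 18 vectors $a_{ij}x_k$ with $i,k\in\{0,1,2\}$ and $j\in\{1,2\}$, together with $x_0,x_1,x_2$. These are 21 vectors in $F^r$, so they satisfy a nontrivial relation
\[
x(u)+\sum_{i=0}^2\sum_{j=1}^2a_{ij}\,x(u^{ij})=0.
\]
Some $u^{ij}$ is nonzero, because $x_0,x_1,x_2$ are independent. Multiply the relation by $b\in G$ and pair it with $c\in\cC$. The first term contributes 0, so~\eqref{eq:four} gives
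\[
\sum_{i=0}^2\bigl(M_1(b)u^{i1}+M_2(b)u^{i2}\bigr)\cdot c_i=0.
\]
The columns $c_i$ are arbitrary, so each bracket vanishes. Take $(u^1,u^2)=(u^{i1},u^{i2})$ for an $i$ that makes this pair nonzero.

\smallskip\noindent
\textbf{(4) If $g\ge2$, then $\omega\ge g+1$.} Suppose $\omega\le g$. By the fact on singular pencils, some nontrivial combination of the maps $M_1,M_2\colon G\to\Omega$ has a nonzero kernel. Replacing $M_1,M_2$ by two independent combinations of them preserves $\Omega$, property~\eqref{eq:nozero} and fact~(3). So we may assume that $M_1(b^*)=0$ for some nonzero $b^*\in G$.

By~\eqref{eq:nozero}, $M_2(b^*)$ is invertible, so $u^2=0$ in~(3). Thus $u^1\ne0$, and $M_1(b)u^1=0$ for all $b\in G$. By~\eqref{eq:nozero} again, the map $b\mapsto M_2(b)u^1$ is injective. The map $M\mapsto Mu^1$ therefore has rank at least $g\ge\omega$ on $\Omega$, so it is injective on $\Omega$. Hence $M_1(b)=0$ for all $b$, and $M_2(b)$ is invertible for all $b\ne0$. As $g\ge2$, this contradicts the fact on singular pencils.

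\smallskip
Facts (2) and (4) together rule out $g\ge3$. If $g=2$, then $\omega\ge3$ by~(4). If $g=1$, then $\omega\ge1$ by~\eqref{eq:nozero}. In both cases (1) gives $\delta\le1$, and if $g=0$ then $\delta=0$. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:rank} and~\ref{thm:program}]
If a decomposition has $r\le20$, then Lemmas~\ref{lem:normal}, \ref{lem:count} and~\ref{lem:defect} give $120\ge6r\ge121$. This contradiction proves Theorem~\ref{thm:rank}, and Lemma~\ref{lem:program} then gives Theorem~\ref{thm:program}. \qed
\end{proof}

\subsection{Squaring over $\Ftwo$}\label{sec:square}

The last argument uses the one feature of $\Ftwo$ that we have not yet needed: its elements equal their squares. We work with the original decomposition, not its normal form, and $c^2$ now means the entrywise square of $c$.

\begin{proof}[of Theorem~\ref{thm:22}]
By Theorem~\ref{thm:rank} we only have to exclude $r=21$, and in that case no coordinate of $U$ is identically zero. Let $F$ be an algebraic closure of $\Ftwo(u,u',v)$. The vectors $e=U(uv^\top)$ and $e'=U(u'v^\top)$ have no zero entries. Put $x=e'/e$. Let $\cC$ be the image of $W$ over $F$, and let $\cB'=\{V(B):v^\top B=0\}$, which has dimension 6.

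By~\eqref{eq:dec}, both $e\cB'$ and $e'\cB'$ lie in $\cC^\perp$, which has dimension 12. Regularity says that they meet only in 0, so
\begin{equation}\label{eq:span}
\cC^\perp=e\cB'\oplus e'\cB'.
\end{equation}
The space $\cC+x\cC$ is orthogonal to $e\cB'$, so its dimension is at most 15. Therefore
\[
H=\{c\in\cC:xc\in\cC\}
\]
has dimension at least 3.

We claim that $xH\subseteq H$. The space $\cC$ has a basis of vectors with entries 0 and 1, so it is closed under squaring. For $c\in H$, both $c^2$ and $x^2c^2$ thus lie in $\cC$. For every $b\in\cB'$,
\[
\ip{xc^2}{eb}=\ip{c^2}{e'b}=0\qquad\text{and}\qquad\ip{xc^2}{e'b}=\ip{x^2c^2}{eb}=0.
\]
By~\eqref{eq:span}, $xc^2\in\cC$. So both $c^2$ and $xc^2$ lie in $H$. Squaring is an automorphism of $F$, so the squares of a basis of $H$ are independent, and form a basis of $H$ again. This proves the claim.

Multiplication by $x$ is diagonal, so $H$ is spanned by vectors that are each supported on a set $S$ of coordinates where $x$ is constant. For each $S$, the vectors of $\cC$ supported on $S$ have a basis with entries in $\Ftwo$. Hence there are three independent matrices $C\in\Ftwo^{3\times3}$ such that $x$ is constant on the support of each $W(C)$. It remains to show that every such $C$ is a direct output, since this contradicts the second hypothesis.

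Write $U(uv^\top)_\ell=u^\top P_\ell v$ with $P_\ell\in\Ftwo^{3\times3}$ nonzero. Equal entries of $x$ in positions $k$ and $\ell$ mean that $P_kv=\lambda P_\ell v$ for a rational function $\lambda$ of $v$. If $P_\ell$ has rank at least 2, the entries of $P_\ell v$ have no common factor, so $\lambda$ is a constant and $P_k=P_\ell$. If this happened on the support of $W(C)$, all the products there would share their first factor. The bilinear form $(A,B)\mapsto\tr(ABC)$ would then have rank at most 1, whereas its rank is three times that of $C$.

So on the support of $W(C)$, the matrices $P_\ell$ have rank one and a common image. That is, $P_\ell=pq_\ell^\top$ and $U(A)_\ell=p^\top Aq_\ell$, and $C$ is a direct output. \qed
\end{proof}

\section{Sources and Contributions}

\subsection{The Literature Used}

The model of programs is Rudich and Rousseau's~\cite{rr}. The reduction in Lemma~\ref{lem:program} and the passage to $\Ftwo$ go back to Hopcroft and Kerr~\cite{hk}.

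The closest earlier arguments are those of Shitov~\cite{shitov}, which we know from the account in~\cite{jyang}, and of J.~Yang~\cite{jyang}. Shitov normalizes at a generic matrix of rank one, passes to the quotient that we call $N$, and uses the commutation rule~\eqref{eq:comm} with one $X$ and one $Y$. Yang works with several maps $X_i$ and studies their common kernel, the analogue of our $G$. Our Lemma~\ref{lem:normal} is his Lemma~6, applied on both sides.

Bounding rank through commutators is due to Strassen~\cite{strassen83}. The alternating sums in Lemma~\ref{lem:count} come from a Koszul flattening, in the sense of Landsberg and Ottaviani~\cite{lo}, on the matrices supported on row 0 and column 0. Sylvester's inequality has been applied to tensor rank before, for instance by K.~Wang and Seigal~\cite{ws}. The closure of a binary code under squaring is standard in the study of entrywise products of codes~\cite{randriam}.

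\subsection{What This Paper Adds}

Three steps are ours, to the best of our knowledge. Lemma~\ref{lem:count} uses two $X$'s and two $Y$'s at once, and gains both from a pairing of large rank and from a pairing of small rank. Lemma~\ref{lem:defect} controls the resulting kernels by regrouping the four factors in~\eqref{eq:four}. Section~\ref{sec:square} uses squaring to turn a dimension count into an invariant subspace.

\section{Results}

Table~\ref{tab:results} compares our bounds with the earlier proofs discussed in the introduction. Over $\Ftwo$ and the integers, Theorem~\ref{thm:rank} recovers the bounds 20 and 21 without Wang's table. It is weaker there than the bounds of~\cite{rr,tomar}, but those bounds do not apply to arbitrary fields.

\begin{table}[htb]
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|c|l|c}
\hline
source & bound & scope & computer \\
\hline
Bl\"aser~\cite{blaser} & 19 & every field & no \\
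Wang~\cite{wang20} & 20 & $\Ftwo$ & yes \\
Wang~\cite{wang21}; S.~Yang et al.~\cite{syang} & 21 & $\Ftwo$ & yes \\
Rudich and Rousseau~\cite{rr} & 22 & $\Ftwo$ & yes \\
Tomar~\cite{tomar} & 23 & $\Ftwo$ & yes \\
\hline
Theorem~\ref{thm:rank} & 21 & every field & no \\
Theorem~\ref{thm:22} & 22 & $\Ftwo$, under its two hypotheses & no \\
\hline
\end{tabular}
\caption{Lower bounds on the number of products for $3\times3$ matrix multiplication.}
\label{tab:results}
\end{table}

\section{Conclusion}

We proved by hand that $3\times3$ matrix multiplication has rank at least 21 over every field, and so needs at least 21 multiplications in any algorithm with integer constants that works on blocks.

A proof of the bound 22 along these lines must still exclude two kinds of decompositions with 21 products over $\Ftwo$: those that are not regular, and those with three independent direct outputs. By Rudich and Rousseau's theorem neither kind exists, but we have no short proof for either.

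\end{document}
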